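\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Pf}{\mathbb{P}_f}
\newcommand{\Lp}{L_{\mathbb{P}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\title{A Short Convergence Proof for Iterative Refinement\\
in the Rolling Stock Rotation Problem\\ with Predictive Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the rolling stock rotation problem with predictive maintenance (RSRP-PdM), a
timetable has to be covered by vehicles whose failure probabilities depend on
health parameters that change with every service. Prause and Bornd\"orfer round
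these parameters to a grid and show that, as the grid is refined, the solutions
of the resulting integer programs converge from below to the optimum. In this
article, we derive their theorem from a single telescoping sum, with the same
error bounds and one hypothesis less. The sign of the summands gives the lower
bound, and their size gives the convergence. We also show that their further
claim, that a refinement never lowers the bound, is false for their rounding
function. Finally, we use the same sum to prove this claim for a modified
rounding function, which needs grid points only on one line segment.
\end{abstract}

\section{Introduction}
Sensor data allow a railway operator to send a vehicle to the workshop when its
predicted risk of failure calls for it. The risk depends on the trips the
vehicle has operated, so maintenance and vehicle rotations have to be planned
together. Since predictions are uncertain, the health of a vehicle is described
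by a probability distribution, and wear acts on the parameters of this
distribution.

These parameters are continuous and evolve non-linearly. Rounding them to a
finite set after every service turns the planning task into an integer flow
problem. To certify the quality of a plan in this way, one has to know that the
rounded problem never overestimates the optimal costs and that its error
vanishes under refinement.

\subsection{Related Work}
In \cite{PBGT}, RSRP-PdM is approximated by a state-expanded event-graph, and a
lower bound is derived for health states with one parameter. Prause and
Bornd\"orfer \cite{PB} extend the bound to several parameters and prove
convergence from below. Their article is the closest to ours: the model, the
rounding function of Section~\ref{sec:rounding}, the notion of alignment, and
the theorem are theirs. We know of no other proof of this theorem.

Next, we mention work on related discretizations. Graphs expanded by the state
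of charge are used in \cite{KAH} to schedule electric vehicles. Lower bounds are
obtained from optimistically rounded times in \cite{BHMS}, and from
optimistically rounded times and states of charge in \cite{VLD}. The convergence
of grid approximations for dynamic programs is classical, see \cite{Fox,Ber}.

The sum we use comes from the numerical analysis of differential equations,
where it is known as Lady Windermere's fan \cite{HNW}: the global error is the
sum of the local errors, each transported by the exact dynamics. Our observation
is that in RSRP-PdM this transport preserves the sign of each local error.

\subsection{Contribution}
We reprove the main result of \cite{PB}: the rounded problems and their linear
relaxations give lower bounds for RSRP-PdM, and the solutions of the rounded
problems converge to an optimum (Theorem~\ref{thm:main}). The original argument
runs through nine statements, from Lemma~4 to Theorem~12 of \cite{PB}. It
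locates cube vertices in cones and then uses two inductions, one for the size of
the error and one for its sign. Here, the geometry reduces to the fact that the
rounding acts on each coordinate separately, and one identity replaces both
inductions. Initial states and maintenance need no separate treatment. We also
drop the hypothesis of \cite[Section~7.2]{PB} that the monotonicity domains of
the failure probability are ordered by its values. No result of \cite{PB} is
used.

Theorem~13 and Corollary~14 of \cite{PB} state in addition that a refinement
never lowers the bound. This is false as stated, see Example~\ref{ex:drop}. We
prove it for a different rounding function, for which it is a special case of
the lower bound. With this function, $b^i+1$ states achieve the error bound for
which the grid with spacing $b^{-i}$ in dimension $n$ uses $(b^i+1)^n$ states.

\subsection{Outline}
Sections~\ref{sec:problem} and~\ref{sec:flow} describe the problem and its
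approximation. The proof occupies Sections~\ref{sec:rounding}
and~\ref{sec:error}. Section~\ref{sec:monotone}, on which the proof does not
depend, deals with monotonicity, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}
We state the model of \cite{PB} on its underlying event-graph $G$. This is a
finite acyclic digraph whose nodes are pairs of a location and a time, together
with one source per location. The nodes at the end of the time horizon are the
sinks. The arcs are the \emph{services}: trips, deadhead trips, waiting,
maintenance, and one start arc per vehicle, which leaves the source of its
initial location. A \emph{rotation} is a path from a source to a sink. A
\emph{plan} is a set of rotations with distinct start arcs such that each trip
$t$ lies on exactly $n_t$ of them and as many of them end at each location as
start there. There are finitely many plans, and we assume that there is one.

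The health of a vehicle is described by a parameter in a cuboid $\Theta$, scaled
to $\Theta=[0,1]^n$, and $\Pf\colon\Theta\to[0,1]$ is the failure probability.
Each service $a$ has base costs $c_a$ and a degradation function
$\Delta_a\colon\Theta\to\Theta$. For a start arc or a maintenance arc,
$\Delta_a$ is constant, with the initial or the restored parameter as its value.

\begin{definition}
A map $F\colon\Theta\to\Theta$ is \emph{aligned} if
$\Pf(\theta)\le\Pf(\theta')$ implies $\Pf(F(\theta))\le\Pf(F(\theta'))$.
\end{definition}

As in \cite[Section~7]{PB}, we assume that all $\Delta_a$ are aligned and have a
Lipschitz constant $L$, and that $\Pf$ has a Lipschitz constant $\Lp$, both for
the Euclidean norm. Constant maps meet these requirements automatically.

For a rotation $\rho=(a_0,\dots,a_q)$, write $\Delta_k=\Delta_{a_k}$. Its
\emph{exact parameters} are $\varphi_k=\Delta_k(\varphi_{k-1})$, where
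$\varphi_{-1}$ is arbitrary because $\Delta_0$ is constant. With failure costs
$c_F\ge0$, the costs of $\rho$ are
\begin{equation}
\label{eq:cost}
c(\rho)=\sum_{k=0}^q c_{a_k}
 +c_F\sum_{k:\ a_k\text{ is a trip}}\Pf(\varphi_k).
\end{equation}
RSRP-PdM asks for a plan $X$ minimizing $c(X)=\sum_{\rho\in X}c(\rho)$. We
denote the minimum by $z^*$.

\section{The Approximate Flow Problem}
\label{sec:flow}
Let $\D\subset\Theta$ be finite and let $r\colon\Theta\to\D$ be any map, called
a \emph{rounding function}. The \emph{rounded parameters} of a rotation $\rho$
are $\tau_k=r(\Delta_k(\tau_{k-1}))$, with $\tau_{-1}$ arbitrary. Using them in
place of $\varphi_k$ in \eqref{eq:cost} defines the rounded costs $c_r(\rho)$
and $c_r(X)$.

The \emph{state-expanded event-graph} keeps the sources of $G$ and replaces
every other node $u$ by the nodes $(u,d)$, $d\in\D$. A start arc has one copy,
whose head carries the rounded initial parameter. Any other arc $a=(u,u')$ has a
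copy from $(u,d)$ to $(u',r(\Delta_a(d)))$ for each $d\in\D$. A copy with head
$(u',d')$ costs $c_a$, plus $c_F\Pf(d')$ if $a$ is a trip. The integer program
(AP) of \cite{PB} asks for a cheapest non-negative integer flow from the sources
to the copies of the sinks that sends at most one unit over each start arc,
sends a total of $n_t$ units over the copies of each trip $t$, and is balanced
at each location.

Every rotation $\rho$ lifts, arc by arc, to exactly one path in this graph, and
the path costs $c_r(\rho)$. So every plan gives a feasible flow. Conversely, as
the graph is acyclic, a feasible flow decomposes into paths, and these are the
lifts of the rotations of a plan. We may therefore regard the solutions of (AP)
as plans, and its optimal value is
\[
z_r=\min\{c_r(X)\mid X\text{ is a plan}\}.
\]
The value of its linear relaxation is denoted by $z_r^{\mathrm{LP}}$.

\section{Rounding the Parameters Coordinatewise}
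\label{sec:rounding}
The proof uses only two properties of the rounding function.

\begin{definition}
A rounding function $r$ is \emph{$\eps$-consistent} if
\[
\Pf(r(\theta))\le\Pf(\theta)\quad\text{and}\quad\|\theta-r(\theta)\|\le\eps
\qquad\text{for all }\theta\in\Theta.
\]
\end{definition}

In \cite{PB}, $\Pf$ is continuously differentiable, and finitely many
axis-parallel hyperplanes divide $\Theta$ into \emph{domains}, which we take to
be closed. Each domain $B$ has a sign vector $s\in\{-1,1\}^n$ with
$s_m\,\partial_m\Pf\ge0$ on $B$ for all $m$. For every $\theta$, fix a domain
containing it and let $s$ be its sign vector. Then $\fl{\theta}{\D}$ is defined
as the point of $\D$ nearest to $\theta$ in the orthant
\[
\{d\in\mathbb{R}^n\mid s_m(\theta_m-d_m)\ge0\text{ for all }m\}.
\]

A \emph{grid} is a finite product $\D=D^1\times\dots\times D^n$ with
$\{0,1\}\subseteq D^m\subset[0,1]$. Its \emph{cells} are the closed boxes into
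which it divides $\Theta$ and their faces, and its \emph{mesh} is the largest
diameter of a cell. The grid is \emph{suitable} if every domain is a union of
cells. This formalizes the description in \cite[Section~7.1]{PB}. The refinement
sequence used there arises from an integer $b\ge2$: divide $\Theta$ into cubes
of side length $b^{-i}$, cut these along the hyperplanes, and let $\D_i$ be the
set of vertices of the resulting boxes. The grids
$\D_0\subseteq\D_1\subseteq\cdots$ are suitable, and $\D_i$ has mesh at most
$\eps_i=\sqrt n\,b^{-i}$.

\begin{lemma}
\label{lem:round}
If $\D$ is a suitable grid of mesh at most $\eps$, then $\fl{\cdot}{\D}$ is well
defined and $\eps$-consistent.
\end{lemma}
\begin{proof}
The grid and the orthant are products, so the distance is minimized in each
coordinate separately: $d=\fl{\theta}{\D}$ arises by rounding $\theta_m$ down in
$D^m$ if $s_m=1$, and up if $s_m=-1$. Thus $d$ lies in every cell containing
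$\theta$, and $\|\theta-d\|\le\eps$. One such cell lies in the domain fixed for
$\theta$. Hence, along the segment from $d$ to $\theta$, the derivative of $\Pf$
is $\sum_m(\theta_m-d_m)\,\partial_m\Pf\ge0$.
\end{proof}

\section{Telescoping the Error}
\label{sec:error}

\subsection{Comparing the Failure Probabilities}
We pass from the exact to the rounded parameters by switching on one rounding
step at a time. Set $S_k=1+L+\dots+L^k$.

\begin{theorem}
\label{thm:path}
If $r$ is $\eps$-consistent, then for every rotation $(a_0,\dots,a_q)$ and all
$k\in\{0,\dots,q\}$,
\[
\|\varphi_k-\tau_k\|\le S_k\,\eps
\qquad\text{and}\qquad
0\le\Pf(\varphi_k)-\Pf(\tau_k)\le\Lp S_k\,\eps.
\]
\end{theorem}
\begin{proof}
For $0\le j\le k$, let $\eta_j=\Delta_j(\tau_{j-1})$ and
$F_j=\Delta_k\circ\dots\circ\Delta_{j+1}$, where $F_k=\mathrm{id}$. Since
$r(\eta_j)=\tau_j$, we have $F_j(r(\eta_j))=F_{j+1}(\eta_{j+1})$ for $j<k$.
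Moreover, $F_0(\eta_0)=\varphi_k$ and $F_k(r(\eta_k))=\tau_k$. So, for
$h=\mathrm{id}$ and for $h=\Pf$,
\begin{equation}
\label{eq:fan}
h(\varphi_k)-h(\tau_k)
=\sum_{j=0}^k\Big[h\big(F_j(\eta_j)\big)-h\big(F_j(r(\eta_j))\big)\Big].
\end{equation}
As a composition of $k-j$ degradation functions, $F_j$ is aligned and has
Lipschitz constant $L^{k-j}$. Hence the $j$th summand has norm at most
$L^{k-j}\eps$ for $h=\mathrm{id}$, and it lies in $[0,\Lp L^{k-j}\eps]$ for
$h=\Pf$.
\end{proof}

Since $S_k=(L^{k+1}-1)/(L-1)$ for $L\neq1$, these are the bounds of Theorem~8,
Corollary~9, and Theorem~12 of \cite{PB}. The function $\fl{\cdot}{\D}$ fixes
all points of $\D$, so for this function services with $\Delta_a=\mathrm{id}$
may be skipped when counting $k$ and choosing $L$.

\subsection{Converging to the Optimum}
Let $N=\sum_t n_t$, let $Q$ be the largest value of $q$ among all rotations, and
set $C=c_FN\Lp S_Q$. This constant does not depend on the discretization.

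\begin{theorem}
\label{thm:main}
Let $r$ be $\eps$-consistent, for instance $r=\fl{\cdot}{\D}$ for a suitable
grid $\D$ of mesh at most $\eps$. Then every optimal solution $X_r$ of
\textup{(AP)} satisfies
\begin{equation}
\label{eq:main}
z_r^{\mathrm{LP}}\le z_r\le z^*\le c(X_r)\le z_r+C\eps.
\end{equation}
In particular, for $r=\fl{\cdot}{\D_i}$, the values $z_r$ converge to $z^*$ from
below with error at most $C\sqrt n\,b^{-i}$, and for all sufficiently large $i$
every optimal solution of \textup{(AP)} is optimal for RSRP-PdM.
\end{theorem}
\begin{proof}
The rotations of a plan $X$ contain $N$ trips in total, so
Theorem~\ref{thm:path} gives $c_r(X)\le c(X)\le c_r(X)+C\eps$. Minimizing the
first inequality over $X$ yields $z_r\le z^*$, and the second one yields
$c(X_r)\le z_r+C\eps$. The other two inequalities in \eqref{eq:main} hold by
definition. By Lemma~\ref{lem:round}, we may take $\eps=\eps_i\to0$ for $\D_i$.
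Finally, as there are finitely many plans, some $\gamma>0$ satisfies
$c(X)\ge z^*+\gamma$ for all non-optimal $X$. Thus $X_r$ is optimal as soon as
$C\eps<\gamma$.
\end{proof}

\section{Making the Refinement Monotone}
\label{sec:monotone}

\subsection{A Refinement That Lowers the Bound}
According to Theorem~13 and Corollary~14 of \cite{PB}, adding a point to a
suitable discretization lowers neither the rounded costs of a rotation nor the
value of (AP). The following example refutes both statements. It also shows that
the values can decrease along the sequence $\D_i$.

\begin{example}
\label{ex:drop}
Let $n=2$ and $p=\Pf(\theta)=(\theta_1+\theta_2)/2$, which is the probability
that a health state distributed uniformly on $[-p,1-p]$ is negative. There is
one domain, with $s=(1,1)$. Take one location, no workshop, one vehicle with
initial parameter $(\frac12,0)$, and one round trip $t$ with $n_t=1$ and
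\[
\Delta_t(\theta)=\big(\max\{p,1-p\},\,p\big).
\]
This map is Lipschitz continuous. Since $\Pf(\Delta_t(\theta))=\max\{p,\frac12\}$,
it is aligned and never lowers the failure probability. Let waiting cause no
wear, let all base costs be zero, and let $c_F=1$.

For $\D_0=\{0,1\}^2$, the initial parameter is rounded to $(0,0)$. The trip maps
this point to $(1,0)\in\D_0$, so (AP) has value $\frac12$. For
$\D_0\cup\{(\frac12,0)\}$, and likewise for $\D_1=\{0,\frac12,1\}^2$, the
initial parameter is kept. The trip maps it to $(\frac34,\frac14)$, which is
rounded to $(\frac12,0)$. The value of (AP) drops to $\frac14$.
\end{example}

\subsection{Rounding by Failure Probability}
The example works because $\fl{\cdot}{\D}$ need not be aligned itself. We
therefore apply the usual one-dimensional rounding to the values of $\Pf$. From
here on, no derivatives or domains are needed, except in statements about
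$\D_i$.

\begin{definition}
Let $\D\subset\Theta$ be finite and contain a minimizer of $\Pf$. The
\emph{level rounding} $r_\D(\theta)$ is the lexicographically smallest maximizer
of $\Pf$ on $\{d\in\D\mid\Pf(d)\le\Pf(\theta)\}$.
\end{definition}

\begin{theorem}
\label{thm:level}
Let $\D\subset\Theta$ be finite and contain a minimizer of $\Pf$.
\begin{enumerate}
\item[(a)] If $\D\subseteq\D'\subset\Theta$ and $\D'$ is finite, then
$c_{r_\D}(\rho)\le c_{r_{\D'}}(\rho)\le c(\rho)$ for every rotation $\rho$.
\item[(b)] Suppose that for every $\theta\in\Theta$ there are $d\in\D$ and
$d'\in\Theta$ with $\|d-d'\|\le\eps$ and $\Pf(d)\le\Pf(\theta)\le\Pf(d')$. Then
\eqref{eq:main} holds for $r=r_\D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Identity \eqref{eq:fan} holds for every rounding function and needs no
continuity. It shows that $c_r\le c$ whenever the degradation functions are
aligned and $r$ does not increase $\Pf$. This gives the second inequality.

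The map $r_{\D'}$ is aligned, since the set over which it maximizes grows with
$\Pf(\theta)$. For $d\in\D\subseteq\D'$, the conditions $\Pf(d)\le\Pf(\theta)$
and $\Pf(d)\le\Pf(r_{\D'}(\theta))$ are equivalent, so
$r_\D\circ r_{\D'}=r_\D$. Now replace each $\Delta_a$ by the aligned map
$r_{\D'}\circ\Delta_a$. The exact costs of this new instance are $c_{r_{\D'}}$,
and its costs rounded by $r_\D$ are still $c_{r_\D}$. So the first inequality is
the bound $c_r\le c$ for the new instance.

(b) Choose $d$ and $d'$ for $\theta=\eta_j$. Then
\[
\Pf(d)\le\Pf(r_\D(\eta_j))\le\Pf(\eta_j)\le\Pf(d'),
\]
and these inequalities persist when $F_j$ is applied to all four points. For
$h=\Pf$, the $j$th summand of \eqref{eq:fan} therefore lies between $0$ and
$\Pf(F_j(d'))-\Pf(F_j(d))\le\Lp L^{k-j}\eps$. This gives the second estimate of
Theorem~\ref{thm:path}, which is all that the proof of \eqref{eq:main} uses.
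\end{proof}

\begin{corollary}
Let $\theta^-$ minimize and $\theta^+$ maximize $\Pf$ on $\Theta$, and let
\[
\mathcal{E}_i=\{\theta^-+\ell\,b^{-i}(\theta^+-\theta^-)\mid\ell=0,\dots,b^i\}.
\]
With level rounding on the sets $\D_i$, or on the sets $\mathcal{E}_i$, the
values of \textup{(AP)} are non-decreasing in $i$, and all conclusions of
Theorem~\ref{thm:main} hold with $\eps=\eps_i$.
\end{corollary}
\begin{proof}
Both sequences are nested. They contain the minimizers $\fl{\theta^-}{\D_0}$ and
$\theta^-$, respectively, so Theorem~\ref{thm:level}(a) gives monotonicity. It
remains to find $d$ and $d'$ for part~(b). For $\D_i$, take
$d=\fl{\theta}{\D_i}$ and $d'=\theta$, and apply Lemma~\ref{lem:round}. For
$\mathcal{E}_i$, let $d$ be the point with the largest index $\ell$ such that
$\Pf(d)\le\Pf(\theta)$. Let $d'$ be the next point if $\ell<b^i$, and
$d'=d=\theta^+$ otherwise. Convergence and eventual optimality now follow from
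\eqref{eq:main} as before.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The lower bound and the convergence of the iterative refinement approach both
follow from identity \eqref{eq:fan}: each rounding step lowers all later failure
probabilities by a small non-negative amount. The bounds need not improve
monotonically for the rounding function of \cite{PB}, but they do for level
rounding, even if only a segment of $\Theta$ is discretized.

A segment suffices because, under alignment, the current failure probability of
a vehicle determines all later ones along a given rotation. Two natural next
steps are to test level rounding computationally and to study degradation
functions that are not aligned.

\end{document}
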